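\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\Slice}{\mathrm{Slice}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{Shapley--Taylor Interactions of Tensor Trains\\ at the Output-Size Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study examines the work needed to compute all Shapley--Taylor interactions up to order $k$ when the value function is a Tensor Train (TT) with $n$ features and rank $r$. Hasegawa and Okada showed that, for fixed $k$, polynomially many processors suffice for parallel time $O(\log^2 n)$, and that the number $|\Sk|$ of interactions is a lower bound on the work. Existing exact algorithms exceed this lower bound by a factor of at least $n$, with a further polynomial factor in $r$. We prove that, for every $3\le k\le n$, all interactions can be computed exactly with $O(|\Sk|+r^c)$ multiplications and $O(|\Sk|\log(2r)+r^c)$ arithmetic operations, in depth $O(\log n\log(2r))$. The exponent $c$ and the implied constants are absolute. Hence the number of multiplications is optimal, and independent of the rank, for all $r\le|\Sk|^{1/c}$. For bounded rank and every $k\ge2$, we obtain work $\Theta(|\Sk|)$ and depth $\Theta(\log n)$ simultaneously, which attains the processor lower bound of Hasegawa and Okada. The same upper bounds hold for every cardinal interaction index.
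\end{abstract}

\section{Introduction}

Interaction indices assign a number to each small set of features by averaging discrete derivatives of a value function. The Shapley--Taylor Interaction Index (STII) of order $k$ is a standard example \cite{sundararajan}. On $n$ features it has one component for each member of
\[
\Sk=\{S\subseteq\{1,\dots,n\}:|S|\le k\},
\]
and each component of top order depends on all $2^n$ values of the function.

A Tensor Train (TT) representation \cite{oseledets} removes this exponential cost. Marzouk, Bassan, and Katz \cite{marzouk} placed the Shapley values of a TT in $\mathrm{NC}^2$. Hasegawa and Okada \cite{hasegawa} extended the result to STII of any fixed order, under the name Interaction Tensor SHAP (IT-SHAP). Their theorem gives parallel time $O(\log^2n)$ with an unspecified polynomial number of processors. They also noted that the size of the output forces $\Omega(n^k/\log^2n)$ processors at this speed.

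This raises the question of whether the output size is the true cost. There are two reasons to expect more. First, a component is a weighted sum of the coefficients of a polynomial of degree about $n$, which suggests $n$ operations per component. Second, a component is a linear function of the $r^2$ entries of each core, where $r$ is the TT rank, which suggests a further factor polynomial in $r$.

The objective of this paper is to show that both costs can be shared among the components. For every $k\ge3$, we compute each component with amortized $O(1)$ multiplications and $O(\log(2r))$ additions, apart from one additive term polynomial in $r$. For every $k\ge2$, a simpler algorithm uses $O(r^5)$ operations per component. The constants do not depend on $k$, which may grow with $n$, and both algorithms have depth $O(\log n\log(2r))$. In particular, the processor lower bound of \cite{hasegawa} is tight for bounded rank. For $k\ge3$ it remains tight within a factor $O(\log(2r))$ when the rank is a small power of the output size.

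The argument rests on a compression property. Take two blocks of $b$ consecutive features. They contain $b^2$ pairs with one feature in each block, but the rest of the train acts on all these pairs through only $O(br^4)$ numbers. This removes the factor $n$. A third feature then supplies many vectors of such numbers, to which the same tall matrix must be applied. We show that such a product costs logarithmically many operations per entry, which removes the polynomial factor in $r$.

\section{Related Work}

STII \cite{sundararajan}, the Shapley and Banzhaf interaction indices \cite{grabisch}, and Faith-Shap \cite{tsai} are cardinal indices: their weights depend only on the sizes of sets. The use of a univariate polynomial to group coalitions by size goes back to Owen \cite{owen}.

The closest earlier result is the $\mathrm{NC}^2$ theorem of \cite{hasegawa}, which builds on \cite{marzouk}. Several other works give explicit operation counts. TN-SHAP \cite{tnshap} obtains one order-$k$ interaction from $2^k(n-k+1)$ evaluations of a tensor network. For a TT and fixed $k$, this amounts to $O(n^{k+2}r^2)$ operations for all interactions. Gauss--Legendre quadrature gives all first-order values of a TT in $O(n^2r^2)$ operations \cite{datamodels}. QuadraSHAP \cite{quadrashap} evaluates such a rule in logarithmic parallel time, with quadratic work for the exact first-order values of a product game. ReTRY \cite{retry} treats a decision path on $n$ features as a TT of rank one and supports all cardinal indices of fixed order $k$ after $O(n^{k+1})$ operations. Lemma~\ref{lem:poly-form} below is the matrix form of its path polynomial. Each of these bounds is at least $n$ times the output size. We know of no earlier bound in which the cost per component is subpolynomial in the rank.

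Our tools come from algebraic complexity. Passing a linear functional down a product tree is an instance of the transposition principle \cite{bostan}. Coppersmith \cite{coppersmith} multiplied $N\times N^{0.17}$ by $N^{0.17}\times N$ matrices with $O(N^2\log^2N)$ multiplications; see \cite{thin} on these logarithmic factors and \cite{lotti} on unbalanced shapes. Alman and Vassilevska Williams \cite{alman} recently used a pruned version of Coppersmith's recursion to compute selected entries of a thin product. Following the bound $\omega\le9/4$ \cite{openai}, the exponent of a much larger range of shapes was determined in \cite{uznanski,amanov}.

We need an inner dimension larger than the square root of the shorter outer dimension. The results of \cite{uznanski,amanov} cover this shape up to a factor $N^{o(1)}$, and we use them in Theorem~\ref{thm:range}. For the main theorem we prove a version with only a logarithmic loss, Lemma~\ref{lem:mm}. Its proof uses the Coppersmith--Winograd identity and their idea of isolating products by setting variables to zero \cite{cw}, together with the trimming of a tensor-power transform to a down-closed set \cite{trimmed}.

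\section{Preliminaries}

This section fixes the model of computation, the index, and the form of the input.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, where $n\ge2$ is the number of features. Logarithms are to base $2$. Implied constants are absolute unless stated otherwise, and $\poly(r)$ means $O(r^C)$ for an absolute constant $C$.

As in \cite{hasegawa}, an arithmetic operation has unit cost. A \emph{circuit} has gates $+,-,\times$ of fan-in two and may use real constants. Its size is its work. By Brent's theorem \cite{brent}, a circuit of size $W$ and depth $d$ can be scheduled on $p$ processors in time $O(W/p+d)$.

\subsection{Value Functions and Discrete Derivatives}

For $F:2^{[n]}\to\R$ and disjoint $S,T\subseteq[n]$, let
\[
\delta_SF(T)=\sum_{W\subseteq S}(-1)^{|S|-|W|}F(T\cup W),\qquad \mu(S)=\delta_SF(\varnothing).
\]
M\"obius inversion gives $F(T)=\sum_{R\subseteq T}\mu(R)$, and therefore
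\begin{equation}\label{eq:mobius}
\delta_SF(T)=\sum_{W\subseteq T}\mu(S\cup W).
\end{equation}

\subsection{Shapley--Taylor Interaction Index}

For a uniformly random ordering $\pi$ of $[n]$, let $\pi_S$ be the set of features that precede every element of $S$. The STII of order $k$ is $I^k_S(F)=\mu(S)$ for $|S|<k$ and $I^k_S(F)=\mathbb{E}_\pi[\delta_SF(\pi_S)]$ for $|S|=k$.

A \emph{cardinal index} has the form
\begin{equation}\label{eq:cardinal}
I_S(F)=\sum_{R\supseteq S}\lambda_{|S|,|R\setminus S|}\,\mu(R)
\end{equation}
for given weights $\lambda_{j,e}$. If $|S|=k$, a fixed $e$-subset of $[n]\setminus S$ lies in $\pi_S$ with probability $\binom{k+e}{k}^{-1}$. By \eqref{eq:mobius}, STII is thus the cardinal index with $\lambda_{k,e}=\binom{k+e}{k}^{-1}$ and $\lambda_{j,e}=\one[e=0]$ for $j<k$.

\subsection{Tensor Train Representation}

The input consists of vectors $\alpha,\beta\in\R^r$ and cores $A_i^0,A_i^1\in\R^{r\times r}$ such that
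\begin{equation}\label{eq:tt}
F(T)=\alpha^{\top}A_1^{\one[1\in T]}\cdots A_n^{\one[n\in T]}\beta .
\end{equation}
The superscripts are labels. Smaller cores are padded with zeros.

This includes the setting of IT-SHAP. Let a model $M$ and a distribution $P$ be TTs with cores $M_i(y)$ and $P_i(y)$ and ranks $r_M$ and $r_P$. Then $F(T)=\mathbb{E}_{x'\sim P}[M(x_T,x'_{[n]\setminus T})]$ satisfies \eqref{eq:tt} with $r=r_Mr_P$ and
\[
A_i^0=\sum_yM_i(y)\otimes P_i(y),\qquad A_i^1=M_i(x_i)\otimes\sum_yP_i(y).
\]
If each feature takes at most $N$ values, forming these cores takes $O(nNr^2)$ operations in depth $O(\log(2N))$. A model with several outputs is treated one output at a time.

\section{Problem Formulation}

\subsection{Objective}

Given \eqref{eq:tt}, we seek one circuit that outputs $I_S^k(F)$ for every $S\in\Sk$. We first restate this task in terms of polynomial matrices. We then state the upper and lower bounds, and finally the structural lemmas from which the upper bounds follow. Proofs that are only sketched here are given in full in the Appendix.

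\subsection{Tensor Formulation of STII}

Let $V_1=\R^{r\times r}$ and $V_2=V_1\otimes V_1$. A \emph{table} of arity $s\in\{1,2\}$ and degree $d$ is a linear functional on the polynomials in $V_s[t]$ of degree at most $d$. It is stored as its $(d+1)r^{2s}$ values on the monomial basis. For $H,H'\in V_1[t]$, the product $H\otimes H'\in V_2[t]$ is formed with the same variable $t$ in both factors.

Suppose that $G_i^0,G_i^1\in V_1[t]$ have degree at most one for each $i\in[n]$. For an interval $J\subseteq[n]$ and a set $S$, put
\[
G_{J,S}=\prod_{i\in J}G_i^{\one[i\in S]},\qquad G_S=G_{[n],S},
\]
with the factors in increasing order of $i$. The problem $\Slice(n,j)$ takes as input such matrices and a table $\Lambda$ of arity one and degree $n$. It asks for $\Lambda(G_S)$ for all $S\subseteq[n]$ of size $j$. Exchanging $G_i^0$ and $G_i^1$ shows that $\Slice(n,j)$ and $\Slice(n,n-j)$ are equivalent.

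\begin{lemma}[Polynomial Form of a Cardinal Index]\label{lem:poly-form}
Let $G_i^1=A_i^1-A_i^0$ and $G_i^0=A_i^0+tG_i^1$, and define $\Lambda_j(t^eX)=\lambda_{j,e}\,\alpha^\top X\beta$ for $X\in V_1$. Then $I_S(F)=\Lambda_{|S|}(G_S)$.
\end{lemma}

\begin{proof}
By multilinearity of \eqref{eq:tt}, $\mu(R)$ is obtained by placing $A_i^1-A_i^0$ at the positions in $R$ and $A_i^0$ elsewhere. Expanding $G_S$ therefore gives $\alpha^\top G_S\beta=\sum_{R\supseteq S}\mu(R)t^{|R\setminus S|}$. Now apply \eqref{eq:cardinal}.
\end{proof}

\subsection{Computational Complexity and Scalability}

\subsubsection{TT Structure}

The following is our main result.

\begin{theorem}[Computation at the Output-Size Bound]\label{thm:main}
There is an absolute constant $c$ with the following property. For all $r\ge1$ and $2\le k\le n$, the values $I_S^k(F)$, $S\in\Sk$, can be computed from \eqref{eq:tt} by circuits of depth $O(\log n\log(2r))$ with the following sizes.
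\begin{enumerate}
\item[(a)] If $k\ge3$, there is such a circuit of size $O(|\Sk|\log(2r)+r^c)$ with $O(|\Sk|+r^c)$ multiplications.
\item[(b)] If $k\ge2$, there is such a circuit of size $O(r^5|\Sk|)$.
\end{enumerate}
The same holds for every cardinal index.
\end{theorem}

The exponent $c$ given by the proof is very large. If a factor $n^{o(1)}$ is acceptable, the same method gives an explicit range of ranks. For this purpose only, we use the following result \cite[Theorem~1.1]{uznanski}, \cite[Theorem~1.2]{amanov}. If $x,y,z>0$ are fixed and
\begin{equation}\label{eq:shape}
z(x+y)\le xy,
\end{equation}
then an $n^x\times n^z$ matrix can be multiplied by an $n^z\times n^y$ matrix in $n^{x+y+o(1)}$ operations.

\begin{theorem}[Explicit Range of Ranks]\label{thm:range}
Fix $k\ge3$ and let $\rho_k=\max\{1/50,(k-6)/4\}$. If $r\le n^{\rho_k}$, then all components of order at most $k$ of any cardinal index can be computed by a circuit of size $n^{k+o(1)}$.
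\end{theorem}

\subsubsection{Upper and Lower Bounds on the Number of Processors}

The output-size bound of \cite{hasegawa} applies even when additions are free.

\begin{lemma}[Lower Bounds]\label{lem:lower}
Let $1\le k\le n$. A circuit that computes $I_S^k(F)$ for all $S\in\Sk$ from \eqref{eq:tt} has at least $|\Sk|$ multiplications, size at least $nr^2$, and depth at least $\log(nr^2)$.
\end{lemma}

\begin{proof}
For $R\in\Sk$, the function $F(T)=\one[R\subseteq T]$ has TT rank one and satisfies $I^k_S(F)=\one[S=R]$. The outputs are therefore linearly independent polynomials in the input. They are homogeneous of degree $n+2$, so they remain independent modulo affine functions. Every gate lies in the span of the affine functions and the multiplication gates, which proves the first claim. The other two hold because the output $F(\varnothing)$ depends on $nr^2+2r$ input variables.
\end{proof}

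Combining Theorem~\ref{thm:main}, Lemma~\ref{lem:lower}, and Brent's theorem gives the following.

\begin{corollary}[Tightness]
If $k\ge3$ and $r\le|\Sk|^{1/c}$, the least number of multiplications needed to compute STII of order $k$ is $\Theta(|\Sk|)$. If $k\ge2$, $r=O(1)$, and $\log n\le T\le|\Sk|$, then $\Theta(|\Sk|/T)$ processors are necessary and sufficient for parallel time $O(T)$.
\end{corollary}

For fixed $k$ and $T=\log^2n$, the second statement gives exactly the order $n^k/\log^2n$ of the lower bound in \cite{hasegawa}. Lemma~\ref{lem:lower} also shows that some additive polynomial in $r$ is needed in Theorem~\ref{thm:main}(a), and that $\rho_k$ cannot be replaced by any number above $(k-1)/2$.

\subsection{Structure of the Contraction}

\subsubsection{Environments of blocks}

Define the \emph{scales} by $b_0=1$, with $b_{i+1}$ the least power of two greater than $b_i^{9/8}$. For a scale $b$, the \emph{$b$-blocks} are the nonempty sets $((h-1)b,hb]\cap[n]$, $h\ge1$. For blocks $B<B'$, let $Q_{<B}$, $Q_{>B}$, and $Q_{B,B'}$ be the ordered products of the $G_i^0$ before $B$, after $B$, and strictly between $B$ and $B'$, respectively. The \emph{environments} are the tables
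\begin{align*}
E_B(H)&=\Lambda(Q_{<B}\,H\,Q_{>B}),\\
E_{B,B'}(H\otimes H')&=\Lambda(Q_{<B}\,H\,Q_{B,B'}\,H'\,Q_{>B'}),
\end{align*}
of degrees $|B|$ and $|B|+|B'|$. The second is well defined because the matrix inside $\Lambda$ is $\R[t]$-bilinear in $(H,H')$.

\begin{lemma}[Environments]\label{lem:env}
For a scale $b\le n$, all environments of $b$-blocks and of pairs of $b$-blocks can be computed in size $O(r^5n^2b^{-1/5})$ and depth $O(\log n\log(2r))$. In particular, if $\min\{j,n-j\}\le2$, then $\Slice(n,j)$ has circuits of this depth and size $O(r^5n^2)$.
\end{lemma}

\begin{proof}[Proof sketch]
Each environment is obtained from one at the next larger scale in $O(r^5b^{9/5})$ operations. There are $O(n^2/b^2)$ environments at scale $b$, so the costs form a geometric series.
\end{proof}

\subsubsection{Unbalanced matrix products}

\begin{lemma}[Unbalanced Product]\label{lem:mm}
There is an absolute constant $c_0$ such that the following holds for all $N_1,N_2\ge1$ and $D\ge2$. Put $W=(N_1+D^{8/5})(N_2+D^{c_0})$. The product of an $N_1\times D$ matrix and a $D\times N_2$ matrix has a circuit of size $O(W\log D)$ and depth $O(\log D)$ with $O(W)$ multiplications.
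\end{lemma}

\begin{proof}[Proof sketch]
We take a tensor power of the Coppersmith--Winograd identity. Its linear maps are triangular, so the outputs of one type depend only on a set of products that is larger by a constant factor. A random choice of supports makes at least half of these outputs equal to distinct entries of the desired matrix.
\end{proof}

What matters about the exponent $8/5$ is that it is less than $2$. It allows $N_1=b^2$ and $D=O(br^4)$ when $b$ is a large power of $r$.

\subsubsection{Interactions of order three}

\begin{lemma}[Triples]\label{lem:triple}
There is an absolute constant $c_1$ such that $\Slice(n,3)$ has a circuit of size $O(n^3\log(2r)+r^{c_1})$ and depth $O(\log n\log(2r))$ with $O(n^3+r^{c_1})$ multiplications.
\end{lemma}

\begin{proof}[Proof sketch]
For each pair of blocks we form one matrix product. Its rows correspond to pairs of features in these blocks, and its columns are the environments obtained by selecting a third feature. Lemmas~\ref{lem:env} and \ref{lem:mm} bound the cost.
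\end{proof}

\subsubsection{Interactions of arbitrary order}

\begin{lemma}[All Slices]\label{lem:slice}
The problem $\Slice(n,j)$ has circuits of depth $O(\log n\log(2r))$ with the following sizes.
\begin{enumerate}
\item[(a)] If $3\le j\le n-3$, size $O(\binom nj\log(2r))+\poly(r)$, with $O(\binom nj)+\poly(r)$ multiplications.
\item[(b)] If $2\le j\le n-2$, size $O(r^5\binom nj)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
We reveal $S$ from right to left and absorb the revealed cores into $\Lambda$. In (a), we stop when the remaining problem is equivalent to a triple problem or has only $\poly(r)$ outputs. Problems of the second kind are solved together by Lemma~\ref{lem:mm}. In (b), we stop at a pair problem. The cost of each intermediate table is charged to the outputs that use it.
\end{proof}

\section{Discussion}

Hasegawa and Okada distinguish the cost forced by the output from the cost that depends on the representation. Theorem~\ref{thm:main} shows that for a TT and $k\ge3$ these two costs add, up to a factor $O(\log(2r))$ in the number of additions. The weights of the index enter only through the initial table $\Lambda_j$, so no TT representation of the weight tensor is needed.

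The wiring of the circuits depends only on $n$, $k$, and $r$. Its only non-explicit part is a family of sets in Lemma~\ref{lem:mm}, which can be found deterministically in time $\poly(r)$. Irrational constants enter only through fast Fourier transforms. Replacing these by Karatsuba multiplication along a balanced product tree preserves the size bounds of Theorem~\ref{thm:main}, and gives circuits for STII over $\mathbb{Q}$ of depth $O(\log n\log(nr))$.

The results have three limitations. First, they count exact arithmetic operations and say nothing about rounding errors or bit lengths. Second, the constants in Theorem~\ref{thm:main}(a) are far too large for practical use; part (b) does not use Lemma~\ref{lem:mm} and avoids these constants. Third, two gaps remain for growing rank. We have not removed the factor $\log(2r)$ from the number of additions, and for $k=2$ our cost per component is still polynomial in $r$.

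\section{Conclusion}

This paper replaced the polynomial processor count in the IT-SHAP theorem by bounds that meet the size of the output. For bounded rank, work and depth are simultaneously optimal at every order $k\ge2$. For $k\ge3$ and ranks up to a fixed power of the output size, the number of multiplications is optimal and the total work is optimal within a factor logarithmic in the rank.

\appendix
\section{Appendix}

\subsection{Polynomial Arithmetic}

Let $Q\in V_1[t]$ have degree at most $d'\le d$. Multiplying one tensor factor of $V_s[t]$ by $Q$, on the left or on the right, raises degrees by at most $d'$. Composing a table of degree $d$ with this map gives a table of degree $d-d'$. We call this operation \emph{absorbing} $Q$.

\begin{lemma}\label{lem:arith}
\begin{enumerate}
\item[(a)] A product of $p\ge1$ matrices in $V_1[t]$ of degree at most one can be computed in size $O(r^3p^{8/5})$ and depth $O(\log(2p)\log(2r))$.
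\item[(b)] A given matrix can be absorbed into a table of arity $s$ and degree $d\ge1$ in size $O(r^{2s+1}d^{8/5})$ and depth $O(\log(2d)\log(2r))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the fast Fourier transform (FFT), with complex numbers represented by pairs of reals.

(a) Let $g=\lceil\sqrt p\rceil$. Split the factors into at most $g$ consecutive groups of size at most $g$, and multiply within each group recursively. Evaluate the results at the $2^h$-th roots of unity, where $p<2^h\le2p$. At each root multiply the values along a balanced tree, and then interpolate. Apart from the recursive calls, this has size $O(r^3p^{3/2}\log(2p))$ and depth $O(\log(2p)\log(2r))$. Since $g\cdot g^{8/5}=O(p^{13/10})$, the size bound follows by induction. The depths of the recursion levels decrease geometrically.

(b) The new table consists of $r^{2s}$ sequences indexed by the power of $t$. Each is a sum of $r$ correlations $e\mapsto\sum_f\gamma_f\varphi_{e+f}$, where $(\gamma_f)$ lists the coefficients of an entry of $Q$ and $(\varphi_e)$ is a sequence of the old table. A correlation is part of a polynomial product, so the FFT computes it in size $O(d\log(2d))$ and depth $O(\log(2d))$.
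\end{proof}

The scales satisfy $b_i^{9/8}<b_{i+1}\le2b_i^{9/8}$. Hence
\begin{equation}\label{eq:scales}
b_{i+1}^{8/5}\le4b_i^{9/5},\qquad
\sum_{i\ge h}b_i^{-1/5}=O(b_h^{-1/5}),\qquad
\sum_{i:\,b_i\le n}\log(2b_{i+1})=O(\log n).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:env}}

\begin{proof}
At the least scale that is at least $n$, the only block is $[n]$ and its environment is $\Lambda$. Suppose that the environments at scale $b_{i+1}$ are known, where $b\le b_i<n$. Every $b_i$-block $B$ lies in a unique $b_{i+1}$-block $\widehat B$.

The table $E_B$ is obtained from $E_{\widehat B}$ by absorbing the products of the $G^0$ over the parts of $\widehat B$ to the left and to the right of $B$. If $B<B'$ and $\widehat B\ne\widehat{B'}$, four such absorptions turn $E_{\widehat B,\widehat{B'}}$ into $E_{B,B'}$. If $\widehat B=\widehat{B'}$, then
\[
E_{B,B'}(H\otimes H')=E_{\widehat B}(Q\,H\,Q_{B,B'}\,H'\,Q'),
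\]
where $Q$ and $Q'$ are the products over the parts of $\widehat B$ before $B$ and after $B'$. In this case we first absorb $Q$ and $Q'$. We then compose with the map $H\otimes H'\mapsto HH'$, which only copies entries and inserts zeros, and finally absorb $Q_{B,B'}$.

All products and tables involved have degree at most $2b_{i+1}$. By Lemma~\ref{lem:arith} and \eqref{eq:scales}, one new table costs $O(r^5b_i^{9/5})$, even if its products are computed from scratch. There are $O(n^2/b_i^2)$ new tables, so this scale costs $O(r^5n^2b_i^{-1/5})$. Summing over $b_i\ge b$ gives the size bound. The products depend only on the input and are all computed in parallel at the start. The absorptions then have total depth $O(\log n\log(2r))$ by the last part of \eqref{eq:scales}.

For the final claim take $b=1$. The outputs for $\varnothing$, $\{i\}$, and $\{i<i'\}$ are $E_{\{1\}}(G_1^0)$, $E_{\{i\}}(G_i^1)$, and $E_{\{i\},\{i'\}}(G_i^1\otimes G_{i'}^1)$, and each costs $O(r^4)$. The case $n-j\le2$ follows by exchanging $G^0$ and $G^1$.
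\end{proof}

\subsection{Proof of Lemma~\ref{lem:mm}}

\begin{proof}
Let $q=2^{36}$, let $m$ be the least positive even integer with $(q-1)^m\ge D$, and put
\[
L=2qm,\qquad u=3m/2.
\]
Then $m=O(\log D)$ and $(q-1)^m\le q^2D$. After padding with zeros, the inner index ranges over $[q-1]^m$.

\medskip\noindent\emph{Step 1: the local identity.}
Let $\Sigma=\{0\}\cup[q]\cup\{*\}$, with the partial order $0\prec i\prec *$ for $i\in[q]$. Give $0$, $i$, and $*$ the degrees $0$, $1$, and $2$. Define linear maps $\mathsf E,\mathsf C$ on $\R^\Sigma$ by
\begin{align*}
(\mathsf Ex)_0&=x_0,&(\mathsf Ex)_i&=x_0+x_i,&(\mathsf Ex)_*&=x_0+\sum_{i\in[q]}x_i,\\
(\mathsf Cp)_0&=p_0,&(\mathsf Cp)_i&=p_i-p_0,&(\mathsf Cp)_*&=\sum_{i\in[q]}(p_i-p_0)-(p_*-p_0).
\end{align*}
With $\circ$ denoting the entrywise product, $z=\mathsf C(\mathsf Ex\circ\mathsf Ey)$ satisfies
\begin{equation}\label{eq:cw}
z_0=x_0y_0,\qquad z_i=x_iy_0+x_0y_i+x_iy_i,\qquad
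z_*=\sum_{i,i'\in[q]}(\one[i=i']-1)\,x_iy_{i'}.
\end{equation}
This is a form of the Coppersmith--Winograd identity. In every monomial of \eqref{eq:cw}, the degrees of the two input indices add up to the degree of the output index, except for $x_iy_i$ in $z_i$, where their sum is larger.

\medskip\noindent\emph{Step 2: the trimmed tensor power.}
For $x,y\in\R^{\Sigma^L}$, let $z=\mathsf C^{\otimes L}(\mathsf E^{\otimes L}x\circ\mathsf E^{\otimes L}y)$. The coefficient of $x_vy_{v'}$ in $z_w$ is the product, over the $L$ positions, of the corresponding coefficients in \eqref{eq:cw}.

Let $\Omega\subseteq\Sigma^L$ consist of the strings with at most $m$ stars and at least $4m$ zeros. This set is down-closed in the product order. Each coordinate of $\mathsf E$ and $\mathsf C$ uses only coordinates that are below or equal to it. We can therefore apply the three tensor powers one position at a time while storing only entries indexed by $\Omega$. This computes $z$ on $\Omega$ with $|\Omega|$ multiplications and $O(m|\Omega|)$ additions and subtractions, in depth $O(m)$.

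Let $N(s,h)=\frac{L!}{s!\,h!\,(L-s-h)!}\,q^{L-s-h}$ be the number of strings with $s$ stars and $h$ zeros. For $h\ge4m$, and for $1\le s\le m$, respectively,
\[
\frac{N(s,h+1)}{N(s,h)}=\frac{L-s-h}{(h+1)q}\le\frac12,\qquad
\frac{N(s-1,4m)}{N(s,4m)}=\frac{sq}{L-s-4m+1}\le\frac23 .
\]
Summing first over $h$ and then over $s$ gives
\begin{equation}\label{eq:omega}
|\Omega|\le6N(m,4m).
\end{equation}

\medskip\noindent\emph{Step 3: a family of supports.}
A \emph{pair} $(T,Z)$ consists of disjoint subsets of $[L]$ with $|T|=m$ and $|Z|=4m$. We construct a family $\mathcal F$ of triples $(T,Z,U)$, where $(T,Z)$ is a pair and $U$ is a $u$-subset of $[L]\setminus(T\cup Z)$. Each pair will occur at most once, and at least half of all pairs will occur. Writing $\mathcal A$ and $\mathcal B$ for the families of sets $T\cup U$ and $Z\cup U$ that arise from $\mathcal F$, we require:
\begin{enumerate}
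\item[(i)] triples with the same set $T\cup U$ have the same set $T$;
\item[(ii)] distinct triples have distinct sets $Z\cup U$;
\item[(iii)] if $(T,Z,U)\in\mathcal F$ and $V\subseteq[L]\setminus(T\cup Z)$ satisfies $T\cup V\in\mathcal A$ and $Z\cup V\in\mathcal B$, then $V=U$.
\end{enumerate}

Let $K=2^{u+1}$. For each $m$-set $T$, create $K$ \emph{candidates} $e$. Each has $T_e=T$ and an independent, uniformly random $u$-subset $U_e$ of $[L]\setminus T$. A candidate $e$ \emph{serves} $(T,Z)$ if $T_e=T$ and $U_e\cap Z=\varnothing$. The pair $(T,Z)$ is \emph{blocked} if there are distinct candidates $e,e'$ with
\begin{equation}\label{eq:blocked}
T\subseteq T_e\cup U_e,\qquad U_{e'}\subseteq Z\cup T_e\cup U_e .
\end{equation}

Fix a pair. A candidate with $T_e=T$ serves it with probability
$\prod_{i=0}^{u-1}\bigl(1-\frac{4m}{L-m-i}\bigr)\ge2^{-u}$.
The pair is thus unserved with probability at most $(1-2^{-u})^K<1/4$.

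Every set $T_e\cup U_e$ contains exactly $\binom{m+u}{m}$ sets of size $m$. By symmetry, the expected number of candidates $e$ with $T\subseteq T_e\cup U_e$ is $K\binom{m+u}m\le K2^{m+u}$. Given $U_e$, any other candidate satisfies the second condition in \eqref{eq:blocked} with probability at most $2^{5m+u}/\binom{L-m}{u}$. We have $\binom Lm\le(8q)^m$ and $\binom{L-m}u\ge((L-m)/u)^u\ge q^u$. The expected number of $(e,e')$ satisfying \eqref{eq:blocked} is therefore at most
\[
K2^{m+u}\cdot K(8q)^m\cdot2^{5m+u}q^{-u}=4\cdot2^{15m}q^{-m/2}=4\cdot2^{-3m}\le\frac1{16}.
\]
Hence, for some outcome, at least half of the pairs are served and not blocked. The method of conditional expectations finds such an outcome in time $2^{O(m)}=D^{O(1)}$. For each served, unblocked pair, choose one serving candidate $e$ and put $(T,Z,U_e)$ in $\mathcal F$.

To prove (i), suppose that two triples, with candidates $e$ and $e'$, have $T\cup U=T'\cup U'$ and $T\ne T'$. Then $e\ne e'$, and $(e,e')$ blocks $(T,Z)$, a contradiction. To prove (ii), suppose that $Z\cup U=Z'\cup U'$. If $e\ne e'$, then $(T,Z)$ is again blocked. If $e=e'$, then $T=T'$ and $U=U'$, and so $Z=Z'$.

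To prove (iii), write $T\cup V=T_1\cup U_1$ and $Z\cup V=Z_2\cup U_2$, where $(T_1,Z_1,U_1)$ and $(T_2,Z_2,U_2)$ are triples of $\mathcal F$ with candidates $e_1$ and $e_2$. Then $T\subseteq T_1\cup U_1$ and $U_2\subseteq Z\cup V\subseteq Z\cup T_1\cup U_1$. Since $(T,Z)$ is not blocked, $e_1=e_2$. It follows that
\[
U_1=U_2\subseteq(T\cup V)\cap(Z\cup V)=V.
\]
As $|V|=u$, we get $U_2=V$, $T_2=T_1=T$, and $Z_2=Z$. The pair $(T,Z)$ occurs only once in $\mathcal F$, so $V=U$.

\medskip\noindent\emph{Step 4: one tile of the product.}
Put $M_1=q^u$ and $M_2=|\mathcal F|\,q^{L-5m-u}$. Let $X$ be a matrix with rows indexed by $[q]^u$ and columns indexed by $[q-1]^m$. Let $Y$ have rows indexed by $[q-1]^m$ and columns indexed by $\mathcal F\times[q]^{L-5m-u}$. Define $\phi,\psi:\R^{q-1}\to\R^q$ by $\phi(\xi)=(\xi,-\sum_i\xi_i)$ and $\psi(\eta)=(\eta,0)$. Since the entries of $\phi(\xi)$ sum to zero,
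\begin{equation}\label{eq:inner}
\sum_{i,i'\in[q]}(\one[i=i']-1)\,\phi(\xi)_i\,\psi(\eta)_{i'}=\xi^\top\eta .
\end{equation}

We define $x$ and $y$ on strings without stars, reading substrings in increasing order of position. For each $f=(T,Z,U)\in\mathcal F$, let $J=[L]\setminus(T\cup Z\cup U)$ and set
\begin{align*}
x_v&=\bigl(\phi^{\otimes m}X[v_U,\cdot\,]\bigr)_{v_T}&&\text{if the set of nonzero positions of $v$ is $T\cup U$},\\
y_v&=\bigl(\psi^{\otimes m}Y[\,\cdot,(f,v_J)]\bigr)_{v_T}&&\text{if the set of zero positions of $v$ is $Z\cup U$}.
\end{align*}
All other entries are zero. Properties (i) and (ii) make these definitions consistent. Applying $\phi^{\otimes m}$ to all rows of $X$ takes $O(mq^{m+u})=O(m|\Omega|)$ additions and subtractions, in depth $O(m)$.

Fix $f=(T,Z,U)\in\mathcal F$ and a string $w$ whose stars are exactly at $T$ and whose zeros are exactly at $Z$. The total degree of $w$ is $L-3m$. Strings in the supports of $x$ and $y$ have total degrees $m+u$ and $L-4m-u$, which also add up to $L-3m$. By Step~1, no contribution to $z_w$ can use the exceptional monomial at any position.

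In a contributing product $x_vy_{v'}$, both strings are therefore nonzero on $T$ and zero on $Z$. At every other position, one of them is zero and the other agrees with $w$. Let $V$ be the set of these other positions at which $v$ is nonzero. Then $T\cup V\in\mathcal A$ and $Z\cup V\in\mathcal B$, so $V=U$ by (iii). Only the letters on $T$ remain to be summed, and the $m$-th tensor power of \eqref{eq:inner} gives
\[
z_w=(XY)[w_U,(f,w_J)].
\]
Thus Step~2 computes every entry of $XY$. Since $\mathcal F$ covers at least half of the pairs, $N(m,4m)\le2|\mathcal F|q^{L-5m}=2M_1M_2$. By \eqref{eq:omega}, $|\Omega|\le12M_1M_2$.

\medskip\noindent\emph{Step 5: tiling.}
We have $M_1=q^{3m/2}\le(q-1)^{8m/5}=O(D^{8/5})$. We also have $M_2\le(q+2)^L\le(q-1)^{3qm}=O(D^{c_0})$ with $c_0=3q$. Cover the $N_1\times N_2$ output by $\lceil N_1/M_1\rceil\lceil N_2/M_2\rceil$ tiles and compute them in parallel. This takes $O((N_1+M_1)(N_2+M_2))=O(W)$ multiplications and $O(mW)$ operations, in depth $O(m)$.
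\end{proof}

\subsection{Proof of Lemma~\ref{lem:triple}}

\begin{proof}
Let $b$ be the least scale with $b\ge r^{25}$, so that $b\le2r^{29}$. If $n\le b$, compute each $G_S$ by Lemma~\ref{lem:arith}(a) and apply $\Lambda$, at total cost $\poly(r)$. Assume from now on that $n>b$.

For each $l\in[n]$, replace $G_l^0$ by $G_l^1$ and apply Lemma~\ref{lem:env} at scale $b$. Denote the resulting environments by $E_B^{(l)}$ and $E_{B,B'}^{(l)}$. The $n$ instances together cost $O(r^5n^3b^{-1/5})=O(n^3)$.

Suppose first that $S=\{i<i'<l\}$ meets three different blocks, with $i\in B$ and $i'\in B'$. Then
\begin{equation}\label{eq:triple}
\Lambda(G_S)=E^{(l)}_{B,B'}\bigl(G_{B,\{i\}}\otimes G_{B',\{i'\}}\bigr).
\end{equation}
The right side is an inner product of length at most $D=(2b+1)r^4$. For fixed $B<B'$, one of its vectors depends only on $(i,i')$ and the other only on $l$. All values \eqref{eq:triple} for these blocks are thus entries of one product of a $b^2\times D$ matrix and a $D\times n$ matrix, padded with zeros if necessary.

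Since $r^4\le b^{1/4}$, we have $D^{8/5}=O(b^2)$. By Lemma~\ref{lem:mm}, the $O(n^2/b^2)$ products together take $O(n^2(n+D^{c_0}))$ multiplications, and $O(\log D)=O(\log(2r))$ times as many operations. Their left factors have $O(n^2)$ rows in all, and each row costs $\poly(r)$ to form.

In every other triple $S$, two elements lie in a common block $B$. Let $l$ be the remaining element, which may also lie in $B$. Then $\Lambda(G_S)=E_B^{(l)}(G_{B,S})$. There are $O(n^2b)$ such triples, and each costs $\poly(r)$.

The total is $O(n^3\log(2r))+n^2\poly(r)$ operations, of which $O(n^3)+n^2\poly(r)$ are multiplications. The inequality $n^2y\le n^3+y^3$ for $y\ge0$ gives the stated bounds. The circuit has a constant number of stages, each of depth $O(\log n\log(2r))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slice}}

\begin{proof}
The \emph{state} of a $j$-set $S$ at position $p\in\{0,\dots,n\}$ is $\sigma=(p,S\cap(p,n])$. It determines $a=|S\cap[p]|$. Put
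\[
w(\sigma)=\binom pa,\qquad h(\sigma)=\min\{a,p-a\},\qquad \Lambda_\sigma(H)=\Lambda(H\,G_{(p,n],S}).
\]
Exactly $w(\sigma)$ sets have state $\sigma$. Their outputs form an instance of $\Slice(p,a)$ with table $\Lambda_\sigma$ and the matrices at the first $p$ positions.

\medskip\noindent\emph{Part (a): the stopping rule.}
Let $w_0=(2r)^{2\max\{c_1,12\}}$. If $\binom nj\le w_0$, then $n\le w_0$, and computing each output separately by Lemma~\ref{lem:arith}(a) costs $\poly(r)$. Assume that $\binom nj>w_0$.

For each $S$, visit its states at $p=n,n-1,\dots$ and stop at the first one with $h(\sigma)=3$ or $w(\sigma)\le w_0$. Call this state \emph{terminal}. The value of $h$ starts at $3$ or more, falls by at most one per step, and would be $0$ at $p=0$. So the scan stops, and every visited state has $h\ge3$ and $p\ge6$. A state determines all states at larger positions. Consequently, a visited state is visited by all $w(\sigma)$ sets that have it, and the terminal states partition the $j$-sets:
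\begin{equation}\label{eq:partition}
\sum_{\sigma\text{ terminal}}w(\sigma)=\binom nj .
\end{equation}

A visited state satisfies $w(\sigma)\ge\binom p3\ge\max\{p+1,(p/3)^3\}$. If it is not the initial state, its predecessor has weight $\binom{p+1}a$ or $\binom{p+1}{a+1}$. This weight exceeds $w_0$ and is at most $(p+1)w(\sigma)\le w(\sigma)^2$. Thus every visited state has $w(\sigma)\ge\sqrt{w_0}$. Writing $w=w^{2/3}w^{1/3}$, we obtain
\begin{equation}\label{eq:weight}
w(\sigma)\ge r^{c_1},\qquad w(\sigma)\ge p^2r^4/9 .
\end{equation}

\medskip\noindent\emph{Computing the tables.}
We compute $\Lambda_\sigma$ only for terminal states and for visited states whose position is a scale. The initial table is $\Lambda$. For such a state at position $p<n$, let $p'$ be the smaller of $n$ and the least scale above $p$, so that $p'\le2p^{9/8}$. The table of the corresponding state at $p'$ is available, and absorbing $G_{(p,p'],S}$ into it gives $\Lambda_\sigma$. By Lemma~\ref{lem:arith}, this costs $O(r^3p^{9/5})$, including the product.

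Charge this cost equally to the $w(\sigma)$ sets with state $\sigma$. By \eqref{eq:weight}, each receives $O(p^{-1/5})$. A set is charged at most once per scale and once at its terminal state, so its total charge is $O(1)$ by \eqref{eq:scales}. All tables therefore cost $O(\binom nj)$. The products are computed in parallel at the start, and each chain of absorptions has depth $O(\log n\log(2r))$, again by \eqref{eq:scales}.

\medskip\noindent\emph{Solving the terminal instances.}
If $h(\sigma)=3$, apply Lemma~\ref{lem:triple}, after exchanging $G^0$ and $G^1$ if $a\ne3$. By \eqref{eq:weight}, this takes $O(w(\sigma))$ multiplications and $O(w(\sigma)\log(2r))$ operations.

Every other terminal state has $p<w(\sigma)\le w_0$. Group these states by $(p,a)$, which gives at most $w_0^2$ groups. Consider a group with $\nu$ states, and put $w=\binom pa$ and $D=(p+1)r^2$. Form the $w\times D$ matrix whose rows are the coefficient vectors of $G_{[p],U}$ for the $a$-subsets $U$ of $[p]$. This costs $\poly(r)$. The outputs of the group are the entries of its product with the $D\times\nu$ matrix whose columns are the tables $\Lambda_\sigma$.

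Here $D\le\poly(r)$, and $D^{8/5}=O(w)$ by \eqref{eq:weight}. Lemma~\ref{lem:mm} computes the product with $O(w\nu)+\poly(r)$ multiplications and $O(w\nu\log(2r))+\poly(r)$ operations. All terminal instances are solved in parallel, in depth $O(\log n\log(2r))$. Summing their costs with \eqref{eq:partition} proves (a).

\medskip\noindent\emph{Part (b).}
Stop instead at the first state with $h(\sigma)=2$. Equation \eqref{eq:partition} still holds, and every visited state has $w(\sigma)\ge\binom p2\ge p^2/4$. Computing the tables as above now charges each set $O(r^3p^{-1/5})$ per table, and hence $O(r^3)$ in total. Lemma~\ref{lem:env} solves a terminal instance in size $O(r^5p^2)=O(r^5w(\sigma))$. The depth bound is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:poly-form}, it suffices to solve $\Slice(n,j)$ with table $\Lambda_j$ for $j=0,\dots,k$, in parallel. Forming the matrices and tables costs $O(n^2r^2)$. At most six values of $j$ have $\min\{j,n-j\}\le2$, and Lemma~\ref{lem:env} handles them in size $O(r^5n^2)$. Lemma~\ref{lem:slice} handles the others.

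If $k\ge2$, then $n^2=O(|\Sk|)$, and Lemma~\ref{lem:slice}(b) gives (b). If $k\ge3$, Lemma~\ref{lem:slice}(a) gives $O(|\Sk|\log(2r))+n^2\poly(r)$ operations, of which $O(|\Sk|)+n^2\poly(r)$ are multiplications. Finally, $n^2\poly(r)\le n^3+\poly(r)$ and $n^3\le27\binom n3\le27|\Sk|$, which gives (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}

\begin{proof}
In this proof, implied constants may depend on $k$.

Suppose first that $r\le n^{1/50}$. In the proof of Lemma~\ref{lem:env}, take all powers of two as scales, and compute products of matrices along a balanced tree using the FFT. A table at block length $b'$ then costs $O(r^5b'\log^2n)$. All environments at block length $b$ are thus obtained in $O(r^5n^2b^{-1}\log^2n)$ operations.

Now follow the proof of Lemma~\ref{lem:triple} with a power of two $b=\Theta(n^{1/5})$. The environments for all $l$ cost $n^{2.9+o(1)}$. The $O(n^2)$ rows, and the $O(n^2b)$ triples with two elements in one block, cost $O(r^4b^2)$ each and $O(n^{2.68})$ in total. Each of the $O(n^{8/5})$ matrix products has outer dimensions $O(n^{2/5})$ and $n$, and inner dimension $O(n^{7/25})$. Since $\frac7{25}\cdot\frac75\le\frac25$, condition \eqref{eq:shape} holds and each product costs $n^{7/5+o(1)}$. Hence $\Slice(n,3)$ costs $n^{3+o(1)}$.

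For $3<j\le k$, choose $j-3$ positions in all $O(n^{j-3})$ ways, replace $G^0$ by $G^1$ at these positions, and solve the triple problem. The slices with $j\le2$ cost $O(r^5n^2)=O(n^{2.1})$. This proves the theorem for $r\le n^{1/50}$.

Suppose next that $k\ge7$ and $r\le n^{(k-6)/4}$. Put $x=\lfloor(k-1)/2\rfloor$ and $y=\lceil(k-1)/2\rceil$. Every nonempty $S\in\Sk$ can be written as $U\cup\{p\}\cup U'$ with $U\subseteq[1,p)$, $U'\subseteq(p,n]$, $|U|\le x$, and $|U'|\le y$. Compute all polynomial vectors $\alpha^\top G_{[1,p),U}$ and $G_{(p,n],U'}\beta$ of this form. There are $O(n^{y+1})$ of them, and each follows from one on a shorter interval in $O(nr^2)$ operations. The total is $O(n^{y+2}r^2)=O(n^k)$.

For each $p$, $U$, and $j\le k$, multiply the row vector by $G_p^1$ and correlate its $r$ coefficient sequences with $(\lambda_{j,e})_e$. This costs $O(n^{x+1}(nr^2+n^2r))=O(n^k)$ in all. By Lemma~\ref{lem:poly-form}, the required outputs for fixed $p$ and $j$ are now entries of one matrix product. Its outer dimensions are $O(n^x)$ and $O(n^y)$, and its inner dimension is $O(nr)=O(n^{(k-2)/4})$. Condition \eqref{eq:shape} holds because
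\[
\frac{(k-2)(k-1)}4\le\frac{k(k-2)}4\le xy .
\]
Each of these $O(n)$ products therefore costs $n^{k-1+o(1)}$. The component for $S=\varnothing$ costs $O(n^2r^2)=O(n^k)$.
\end{proof}

\end{document}
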